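# Time Windows as Margins: A Capacity Theorem for Latent Rule Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The LatentGamma operator of Mejri (2026) is a smooth monotone map on $[0,1]^M$, built from $R$ latent rules, whose iterates imitate forward chaining on a Horn program. Its answers are valid only during a finite window of iterations. We ask what such a window implies when the parameters are arbitrary reals, and we show that it acts as a margin. We prove four results. First, operators that derive nothing from the empty fact set, and whose answers do not change between some time $T$ and time $2T$, have VC dimension $O(RM\log^2(RM))$. The bound does not depend on $T$ or on the size or precision of the weights, and it is tight up to the logarithms. Second, the window cannot be dropped: read at a single time, four latent rules already have VC dimension $\Omega(2^M/\sqrt M)$. Third, the number of latent rules needed to represent all Horn programs of fixed body size $k$ is $M^k$ up to logarithms, even with infinite precision. Fourth, every operator that is stable on such a window is equivalent to a polynomial-size Horn program with auxiliary atoms, however long it runs.

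## 1 INTRODUCTION

A trained differentiable reasoner seldom resembles the hand-built one that justified its architecture. LatentGamma is an example. Mejri (2026) gives oracle parameters for each Horn program, and then reports that gradient descent ends far from them and can still predict well. A theory of the trained operator must therefore cover all parameter vectors.

The operator also leaks. Every atom drifts upward at every step, so every trajectory tends to the all-ones vector. Correctness can only mean that the right atoms exceed $1/2$ throughout a window of times. Mejri treats this as a cost of using sigmoids.

**The capacity question.** Suppose we know nothing about the parameters, but we see that the answers stay fixed while the iteration count doubles. *How much information can such an operator hold?* Standard tools give no useful answer. The gates may be arbitrarily sharp, the run may be arbitrarily long, and the states may come arbitrarily close to the decision threshold. We show that the window alone brings the capacity down to about the number of parameters.

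**Contributions.**

- **(C1)** Any trajectory can be fast-forwarded in $O(R)$ coarse steps, with an error measured in time and no Lipschitz constant (Proposition 4.3).
- **(C2)** *Main result:* the VC dimension under a doubling window is $\tilde\Theta(RM)$. Windows of relative width $\varepsilon$ and length at least $\varepsilon T+30R$ cost only a polylogarithmic factor in $1/\varepsilon$ (Theorem 5.1). A generalization bound follows (Corollary 5.2).
- **(C3)** Without a window, four latent rules compute every slice function (Theorem 6.1).
- **(C4)** We determine, up to logarithms, how many latent rules bounded-body programs need (Theorem 7.1).
- **(C5)** We prove a converse to expressivity: stable operators are small Horn programs (Theorem 7.2).

## 2 RELATED WORK

**Differentiable Horn programs.** Mejri (2026) defines the operator and states a parameter lower bound that assumes $b$-bit parameters. We use the definition and none of that paper's theorems.

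**Capacity of iterated networks.** Unrolling a sigmoid network gives VC bounds that grow polynomially with the number of steps (Karpinski and Macintyre, 1997). Such growth is unavoidable for general recurrent networks (Koiran and Sontag, 1998) and for autoregressive classes (Hanneke et al., 2026). Iterating even one threshold gate on $d$ bits raises the VC dimension to $\Theta(d^2)$ (Doron-Arad et al., 2026). Margin bounds for recurrent networks depend on weight norms (Chen et al., 2019).

**Positive and one-shot networks.** Two results are closest to ours. Narasimhan et al. (2015) give a near-linear VC bound for Boolean linear-threshold cascades, using the fact that each node switches once. We borrow that idea, although our states and gates change at every step. Neuman et al. (2024) obtain bounds nearly linear in the parameter count for acyclic spiking networks with positive weights. Their covering argument needs bounded parameters and weights bounded away from zero.

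**Proof techniques.** Our counting lemma uses backward analysis (Gärtner and Welzl, 2001) and the Helly bound on support constraints (Calafiore and Campi, 2005). Charging discretization error to the growth of monotone quantities is familiar from positive linear programming (Luby and Nisan, 1993). Treating unsettled answers as undefined follows the theory of partial concept classes (Alon et al., 2021).

**Monotone circuits.** Mikulincer and Reichman (2022) convert feedforward monotone threshold networks into monotone circuits. The last step of Theorem 7.2 is the same conversion. Rosenbloom (1997) computes all slice functions with small circuits of arbitrary monotone real gates. Theorem 6.1 is an analogue with fixed gates, and it uses the classical device of storing labels in the digits of one real number.

**Summary.** We know of no earlier capacity bound for recurrent sigmoid dynamics that is nearly linear in the parameter count and independent of both running time and weight magnitudes.

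## 3 PRELIMINARIES

Atoms are indexed by $[M]$. A definite Horn program $P$ has rules with nonempty bodies. We write $T_P$ for its one-step consequence map, which keeps existing facts, and $T_P^\infty(F)$ for the closure of $F$. Vector inequalities are coordinatewise, and $\sigma$ is the logistic function.

**Definition 3.1 (The operator).** A parameter vector $\theta$ consists of weights $w_{j,i}>0$, biases $b_j\in\mathbb R$, amplitudes $c_{j,i}>0$ with $\sum_i c_{j,i}<5$, and thresholds $\theta_i\in\mathbb R$, for $j\in[R]$ and $i\in[M]$. Put

$$z_j(s)=\langle w_j,s\rangle-b_j,\qquad q_i(s)=\sum_j c_{j,i}\,\sigma(z_j(s)),\qquad p(\phi)=\sigma(\phi)\sigma(5\phi).$$

From a fact set $F$, the iteration is

$$s^{(0)}=\mathbf 1_F,\qquad s^{(t+1)}_i=s^{(t)}_i+(1-s^{(t)}_i)\,p\big(q_i(s^{(t)})-\theta_i\big).$$

This is Mejri's operator with its constants $\tau_{\rm nor}=\beta=5$. The sharpness $\tau_j$ is absorbed into $w_j$ and $b_j$, and $c_{j,i}=5\rho_jv_{j,i}$. Our upper bounds also allow zero weights and amplitudes, so they cover operators with fewer than $R$ rules.

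Let $\mathrm{Out}_t(F)=\{i:s_i^{(t)}>1/2\}$. This set grows with $t$. A *query* is a pair $(F,i)$, and its answer at time $t$ is $1$ if $i\in\mathrm{Out}_t(F)$ and $0$ otherwise.

**Definition 3.2 (Windows).** Let $0<\varepsilon\le1/2$. Integers $1\le T<T'$ form an *$\varepsilon$-window* if

$$T'\ge\min\{2T,\ (1+\varepsilon)T+30R\}.$$

A query is *settled* on $[T,T']$ if it has the same answer at $T$ and at $T'$. The operator is *quiet* at $T$ if $\mathrm{Out}_T(\emptyset)=\emptyset$. It *represents* $P$ on $[T,T']$ if $\mathrm{Out}_t(F)=T_P^\infty(F)$ for all $F$ and all $t\in[T,T']$.

A doubling window $[T,2T]$ is an $\varepsilon$-window for every $\varepsilon$. An operator that represents a program is quiet.

**Definition 3.3 (Windowed VC dimension).** $\mathrm{VC}_\varepsilon(M,R)$ is the largest size of a query set whose every labeling is produced, throughout some $\varepsilon$-window $[T,T']$, by some operator quiet at $T$. Both the parameters and the window may depend on the labeling.

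## 4 STRUCTURAL PROPERTIES

The results of this section hold for all parameters. Fix $F$; its coordinates stay at $1$. For $y\in[0,\infty)^{[M]\setminus F}$, let $s(y)$ be the state with $s_i=1-e^{-y_i}$ off $F$ and $s_i=1$ on $F$. Define

$$r(\phi)=-\ln(1-p(\phi)),\qquad \mathbf r(y)_i=r\big(q_i(s(y))-\theta_i\big).$$

Then $s^{(t)}=s(y^{(t)})$, where $y^{(0)}=0$ and $y^{(t+1)}=y^{(t)}+\mathbf r(y^{(t)})$. The map $\mathbf r$ is positive and nondecreasing. Put $\Lambda=30R$.

**Lemma 4.1 (Rates).** We have $0<(\ln r)'\le6$. For $\phi\le0$ we have $|\ln r(\phi)-6\phi|\le2e^\phi$.

*Proof.* We have $p'=p\,[(1-\sigma(\phi))+5(1-\sigma(5\phi))]\le6p(1-p)$. Hence $0<r'\le6p\le6r$. For $\phi\le0$, we have $6\phi-2e^\phi\le\ln p\le6\phi$ and $p\le1/4$. Also $p\le r\le p/(1-p)\le pe^{2p}$ and $p\le e^\phi$. ∎

**Lemma 4.2 (Comparison).** Let $h,h'>0$. Let $x^n$ and $\bar x^n$ be nonnegative sequences starting at $0$ with

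$$x^{n+1}\ge x^n+h\,\mathbf r(x^n)\quad(n<N),\qquad \bar x^{n+1}\le\bar x^n+h'\,\mathbf r(\bar x^n)\quad(n<N').$$

If $h'N'\le h(N-\Lambda)$, then $\bar x^{N'}\le x^N$.

*Proof.* Let $g_n=\max_i\ln\big(\mathbf r(x^{n+1})_i/\mathbf r(x^n)_i\big)\ge0$. By Lemma 4.1,

$$\sum_ng_n\le6\sum_i\big(q_i(s(x^N))-q_i(s(x^0))\big)\le6\sum_{j,i}c_{j,i}\le\Lambda.$$

Let $X(t)$ be the path that moves from $x^n$ to $x^{n+1}$ at constant velocity in time $he^{-g_n}$. Its total duration is at least $h\sum_n(1-g_n)\ge h'N'$. On the $n$-th segment its velocity is at least

$$e^{g_n}\mathbf r(x^n)\ge\mathbf r(x^{n+1})\ge\mathbf r(X(t)).$$

Since $\mathbf r(X(t))$ is nondecreasing in $t$, it follows that $X(t+h')\ge X(t)+h'\mathbf r(X(t))$. Induction gives $\bar x^n\le X(nh')\le x^N$. ∎

From now on, $\delta=\varepsilon/240$ and $\kappa=e^{40\delta}=e^{\varepsilon/6}$.

**Proposition 4.3 (Fast-forwarding).** For each $\varepsilon$-window there are an integer $N=O(R/\varepsilon)$ and a real $0<h\le T$ with the following property. If $x^0=0$ and

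$$h\,\mathbf r(x^n)\le x^{n+1}-x^n\le\kappa h\,\mathbf r(\kappa x^n)\qquad(n<N),\tag{1}$$

then $y^{(T)}\le x^N$ and $\kappa x^N\le y^{(T')}$.

*Proof.* *Case 1: $T'\ge(1+\varepsilon)T+\Lambda$.* Take $N=\lceil\Lambda(1+3/\varepsilon)\rceil$ and $h=T/(N-\Lambda)$. Lemma 4.2 with $\bar x=y$ and $h'=1$ gives the first inequality. For the second, apply the lemma with $y$ as the upper sequence and $\kappa x$ as the lower one, with steps $1$ and $\kappa^2h$. Its hypothesis holds because

$$\kappa^2hN\le e^{\varepsilon/3}(1+\varepsilon/3)T\le(1+\varepsilon)T\le T'-\Lambda.$$

*Case 2: otherwise.* Then $T'\ge2T$ and $T<2\Lambda$. Take $h=1$ and $N=T$, and let $\Phi(y)=y+\mathbf r(y)$. Since $\kappa^2\le2$, we have $x^{n+1}\ge\Phi(x^n)$ and $\kappa x^{n+1}\le\Phi(\Phi(\kappa x^n))$. Both claims follow by induction, because $\Phi$ is nondecreasing. ∎

We next restrict each coordinate to polynomially many values. Let $\psi(y)=\min\{y,\,1-\exp(-e^\delta y)\}$. This function is increasing and satisfies

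$$1-e^{-y}\le\psi(y)\le1-\exp(-e^\delta y),\qquad\psi(y)=y\ \text{ for }0\le y\le\delta.$$

The last identity follows from $1-e^{-u}\ge u-u^2/2$. Put

$$\nu_i=\big\lfloor\delta^{-1}\ln(h\,r(-\theta_i))\big\rfloor,\qquad\lambda_i=e^{\delta\nu_i},\qquad L=\big\lceil(\Lambda+\ln N+1)/\delta\big\rceil.$$

**Definition 4.4 (Rounded run).** Given $x^n$, the *level* of $i\notin F$ is $\ell_i^n=\lceil\delta^{-1}\ln(x_i^n/\lambda_i)\rceil$, with level $-\infty$ when $x_i^n=0$. The *visible state* is $\hat s_i^n=\psi(\lambda_ie^{\delta\ell_i^n})$ off $F$ and $\hat s^n_i=1$ on $F$. The sequence $x^0=0,x^1,\dots,x^N$ is a *rounded run* if

$$1\le\frac{x_i^{n+1}-x_i^n}{h\,r(q_i(\hat s^n)-\theta_i)}\le\kappa\qquad(i\notin F,\ n<N).\tag{2}$$

**Corollary 4.5.** Every rounded run satisfies $s^{(T)}\le\hat s^N\le s^{(T')}$, so $\hat s^N$ answers every settled query correctly. After step $0$, all levels lie in $\{0,\dots,L\}$.

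*Proof.* We have $s(x^n)\le\hat s^n\le s(\kappa x^n)$. So (2) implies (1), and Proposition 4.3 applies. Since $0\le q_i\le5R$, Lemma 4.1 gives $\lambda_i\le x_i^n\le N\kappa e^{\Lambda+\delta}\lambda_i$ for $1\le n\le N$. ∎

## 5 MAIN RESULT: CAPACITY THEOREM

### 5.1 Statement

**Theorem 5.1 (A window is a margin).** There is an absolute constant $C$ such that every set of $m$ queries admits a list $\mathcal L$ of labelings with

$$\log|\mathcal L|\le C\,RM\log^2(mRM/\varepsilon)$$

and the following property. For every $\varepsilon$-window $[T,T']$ and every operator quiet at $T$, some member of $\mathcal L$ agrees with the operator on all the settled queries in the set. Consequently,

$$\mathrm{VC}_\varepsilon(M,R)=O\big(RM\log^2(RM/\varepsilon)\big).$$

Conversely, $\mathrm{VC}_\varepsilon(M,R)\ge R(M/2-1)$ whenever $M\ge4$ and $R\le2^{\lfloor M/4\rfloor}$.

**Corollary 5.2 (Generalization).** Draw $m$ labeled queries independently from any distribution, and let $0<\zeta<1$. With probability at least $1-\zeta$, the following holds for all $\theta$ and $T$ simultaneously. If the operator is quiet at $2T$ and answers the sample correctly at times $T$ and $4T$, then its error probability at time $2T$ is

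$$O\!\left(\frac{RM\log^2(2mRM)+\log(1/\zeta)}{m}\right).$$

The window is checked only on the training sample. The proof is in Appendix B.

**Remark 5.3 (Why rounding the weights is not enough).** One latent rule can act as any monotone threshold gate on the window $[1,2]$, and there are $2^{\Omega(M^2)}$ such gates. So the weights cannot be replaced by $\tilde O(M)$ bits per rule. We will show that their fine digits matter only once per rule on each input.

### 5.2 Construction

Fix a window and an operator quiet at $T$. Set $\eta=\delta/(6R)$ and $Q=\lceil\eta^{-1}\ln(1/\eta)\rceil$, so that $\sigma(-Q\eta)\le\eta$. We build a rounded run from a *header*, shared by all inputs, and one *report* per rule and input.

**The header.** It consists of $N$ and the following data.

1. The least multiple $\theta_i'$ of $\delta$ that is at least $\min\{\theta_i,\Theta\}$, where $\Theta=5R+\ln(2/\delta)$.

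2. The integer $\nu_i'=\max\{\nu_i,\lfloor\delta^{-1}\ln\delta\rfloor-L\}$. It determines $\chi_i(\ell)=\psi(e^{\delta(\nu_i'+\ell)})$.

3. The amplitudes $\hat c_{j,i}=\eta\lfloor c_{j,i}/\eta\rfloor$.

4. With $\mu_i=e^{\delta(\nu_i-\nu_i')}$, the tables
$$D_{j,i}(\ell,\ell')=\min\Big\{2Q\eta,\ \frac\eta M\Big\lfloor\frac M\eta\,w_{j,i}\mu_i\big(\chi_i(\ell')-\chi_i(\ell)\big)\Big\rfloor\Big\}$$
for levels $\ell\le\ell'$ in $\{-\infty,0,\dots,L\}$.

Since $\psi$ is linear on $[0,\delta]$, we have $\hat s_i^n=\mu_i\chi_i(\ell_i^n)$ off $F$. If $\mu_i\ne1$, both $\hat s_i^n$ and $\chi_i(\ell_i^n)$ are at most $\delta$. Hence

$$\hat s_i^n>1/2\iff\chi_i(\ell_i^n)>1/2\qquad(i\notin F).\tag{3}$$

**The reports.** Rule $j$ *wakes* at the first step $n_j<N$ with $z_j(\hat s^{n_j})\ge-Q\eta$. It then reports $(n_j,k_j)$, where $k_j=\min\{\lfloor z_j(\hat s^{n_j})/\eta\rfloor,Q\}$. A rule that never wakes has an empty report.

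**The run.** Before rule $j$ wakes, put $\hat a_j^n=0$. For $n\ge n_j$, put

$$\hat a_j^n=\sigma(\hat z_j^n),\qquad\hat z_j^n=k_j\eta+\sum_{i\notin F}D_{j,i}(\ell_i^{n_j},\ell_i^n).$$

With $\hat q_i^n=\sum_j\hat c_{j,i}\hat a_j^n$, update

$$x_i^{n+1}-x_i^n=\lambda_ie^{20\delta}\,\frac{r(\hat q_i^n-\theta_i')}{r(-\theta_i')}.\tag{4}$$

The ratios $x_i^n/\lambda_i$, and therefore the levels at step $n$, depend only on $F$, the header, and the reports issued before step $n$.

### 5.3 Key lemmas

**Lemma 5.4 (Validity).** The sequence defined by (4) is a rounded run.

*Proof.* We use induction on $n$, so the levels up to step $n$ lie in the domain of the tables. Write $z_j=z_j(\hat s^n)$. We first claim that

$$0\le\sigma(z_j)-\hat a_j^n\le\eta.$$

Before waking, this holds because $z_j<-Q\eta$. After waking,

$$z_j=z_j(\hat s^{n_j})+\sum_{i\notin F}w_{j,i}\big(\hat s_i^n-\hat s_i^{n_j}\big),$$

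and every term in the sum is nonnegative. All roundings are downward, so $\hat z_j^n\le z_j$. If no cap is reached, then $z_j-\hat z_j^n\le2\eta$, and $\sigma$ is $\frac14$-Lipschitz. If $k_j=Q$ or some table entry equals $2Q\eta$, then $\hat z_j^n\ge Q\eta$, so $\hat a_j^n\ge1-\eta$. This proves the claim.

It follows that $0\le q_i(\hat s^n)-\hat q_i^n\le R\eta+5R\eta=\delta$. Starting from $\ln\big(h\,r(q_i(\hat s^n)-\theta_i)\big)$, we make three replacements.

- Replacing $q_i(\hat s^n)$ by $\hat q_i^n$ changes the value by at most $6\delta$.
- Replacing the factor $h\,r(-\theta_i)$ by $\lambda_i$ changes it by at most $\delta$.
- Replacing $\theta_i$ by $\theta_i'$ in the remaining ratio $r(\hat q_i^n-\theta_i)/r(-\theta_i)$ changes it by at most $12\delta$. If $\theta_i\le\Theta$, this holds because $|\theta_i-\theta_i'|\le\delta$. Otherwise both thresholds are at least $\Theta$, and by Lemma 4.1 both log-ratios are within $2\delta$ of $6\hat q_i^n$.

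The total is at most $19\delta$. The factor $e^{20\delta}$ in (4) therefore gives (2). ∎

**Lemma 5.5 (Few headers).** The number of headers is $\exp\big(O(RM\log(RM/\varepsilon))\big)$.

*Proof.* Quietness gives $T\,r(-\theta_i)\le\ln2$. Hence $\theta_i\ge-1$ and, as $h\le T$, also $\nu_i\le0$. So each of $N$, $\theta_i'$, $\nu_i'$ and $\hat c_{j,i}$ has $\mathrm{poly}(R/\varepsilon)$ possible values.

Given $\nu_i'$, every entry of $D_{j,i}$ is a nondecreasing function of the single number $w_{j,i}\mu_i$. The table is therefore determined by the sum of its entries, which takes at most $1+2QM(L+2)^2$ values. ∎

It remains to count the reports. A *write-once network* is a fixed map that assigns a vector $f^n\in\mathbb R^d$ to an input $F$, a step $n<N$, and the reports issued before step $n$. Given weights $\omega_1,\dots,\omega_R\in\mathbb R^d$, unit $j$ reports

$$\big(n,\ \min\{\lfloor\langle\omega_j,f^n\rangle\rfloor,Q\}\big)$$

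at the first step with $\langle\omega_j,f^n\rangle\ge-Q$. The *transcript* on a set of inputs lists the reports of all units on all these inputs.

**Lemma 5.6 (Write-once counting).** As the weights vary, a write-once network has at most $2(4mRNQ+1)^{2V}$ transcripts on $m$ inputs, where $V=R(d+1)(1+\ln m)$.

*Proof.* Fix a realizable transcript. For each input $F$, the reports on $F$ determine all the vectors $f^n$. The condition that a weight vector $\omega$ reproduces the report of unit $j$ on these vectors is a finite system of inequalities. Each has the form $\langle\omega,f\rangle\ge k$ or $\langle\omega,f\rangle<k$.

Introduce a variable $\gamma\ge1$, and replace these inequalities by $\langle\omega,f\rangle\ge k\gamma$ and $\langle\omega,f\rangle\le k\gamma-1$ respectively. This defines a closed polyhedron $K_j(F)\subset\mathbb R^{d+1}$. If $(\omega,\gamma)\in K_j(F)$, then $\omega/\gamma$ reproduces the report. For large $\gamma$, the point $(\gamma\omega_j,\gamma)$ lies in $K_j(F)$ for all $m$ inputs.

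For a set $S$ of inputs, let $o_j(S)$ be the unique point of least norm in $\{\gamma\ge1\}\cap\bigcap_{F\in S}K_j(F)$.

*Few inputs support this point.* The convex set $\{\gamma\ge1,\ \|(\omega,\gamma)\|<\|o_j(S)\|\}$ and the polyhedra $K_j(F)$, $F\in S$, have no common point. By Helly's theorem, at most $d+2$ of these sets already have none, and the first set must be among them. So some $B\subseteq S$ with $|B|\le d+1$ has $o_j(B)=o_j(S)$. For $F\in S\setminus B$ it follows that

$$o_j(S\setminus\{F\})=o_j(S)\in K_j(F).$$

*A random order has few surprises.* Order the inputs uniformly at random. Call $(F,j)$ a *surprise* if $o_j(S)\notin K_j(F)$, where $S$ is the set of inputs preceding $F$. Condition on the set of the first $l$ inputs. The $l$-th input is uniform in that set, so it surprises unit $j$ with probability at most $(d+1)/l$.

The expected number of surprises is thus at most $V$, and at least half of all orders have at most $2V$. By averaging, one fixed order has at most $2V$ surprises for at least half of all realizable transcripts.

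*The surprises determine the transcript.* Use this fixed order, and list the surprises together with their true reports. Suppose the reports on the inputs before $F$ have been recovered. They determine every point $o_j(S)=(\omega,\gamma)$.

Now simulate the network on $F$ step by step. Use the listed report for a surprised unit, and the weights $\omega/\gamma$ for any other unit. By induction on the step, this reproduces the true vectors $f^n$ and the true reports.

A list has at most $2V$ entries, each with at most $4mRNQ$ possible values. The bound follows. ∎

### 5.4 Proof of Theorem 5.1

*Proof.* Fix a header, and define

$$f^n=\Big(\mathbf 1_F,\ \big(\chi_i(\ell_i^n)\mathbf 1[i\notin F]\big)_{i},\ 1\Big)\in\mathbb R^{2M+1}.$$

This vector depends only on $F$ and the earlier reports. On report histories that would push a level out of range, set it to zero. For any operator with this header,

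$$z_j(\hat s^n)/\eta=\langle\omega_j,f^n\rangle,\qquad\omega_j=\eta^{-1}\big(w_j,\ (w_{j,i}\mu_i)_i,\ -b_j\big).$$

So its reports form a transcript of one fixed write-once network with $d=2M+1$. The $m$ queries involve at most $m$ fact sets. By Lemma 5.6, there are $\exp\big(O(RM\log^2(mRM/\varepsilon))\big)$ transcripts on them.

By (3), the header and the transcript determine whether $\hat s_i^N>1/2$ for every query. Let $\mathcal L$ consist of all labelings obtained in this way. Lemma 5.5 bounds the number of headers, which gives the stated size. Lemma 5.4 and Corollary 4.5 give agreement on settled queries.

A shattered set has $2^m\le|\mathcal L|$. This forces $m=O(RM\log^2(RM/\varepsilon))$. The lower bound is proved in Appendix A. ∎

**Remark 5.7 (Quietness).** Quietness was used only to bound $\theta_i'$ below and $\nu_i$ above. It can be replaced by $\theta_i\ge-K$ and $T\le2^K$, for $K\ge2$, at an additive cost $O(M\log(K/\varepsilon))$ in $\log|\mathcal L|$. With $K=2^R$ the theorem is unchanged.

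## 6 NECESSITY OF THE WINDOW

Monotone dynamics and bounded amplitudes do not by themselves limit capacity.

**Theorem 6.1 (Single-time readout).** For every $n$ there is a time $T$ with the following property. Let $1\le k\le n$, and let $\mathcal F$ be any family of $k$-subsets of $[n]$. There is an operator with four latent rules on the atoms $[n]\cup\{U,V,o\}$, quiet at $T$, such that for all $F\subseteq[n]$,

$$o\in\mathrm{Out}_T(F)\iff|F|>k\ \text{ or }\ F\in\mathcal F.$$

Taking $k=\lceil n/2\rceil$ shatters $\Omega(2^M/\sqrt M)$ queries with $R=4$. Under a doubling window, the same architecture shatters only $O(M\log^2M)$.

The construction exploits the fact that a gate can switch only at an integer time. This supplies a floor function, which reads the digits of one real number. The proof is in Appendix C.

## 7 PARAMETER COMPLEXITY

Let $R_k^*(M)$ be the least $R$ such that every Horn program on $M$ atoms, with bodies of size at most $k$, is represented on some window $[T,2T]$ by at most $R$ latent rules.

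**Theorem 7.1 (Optimal number of latent rules).** For each fixed $k\ge1$,

$$\Omega\big(M^k/\log^2M\big)\le R_k^*(M)\le O\big(M^k\log M\big).$$

*Proof.* Split the atoms into two halves. Consider the $\Omega(M^{k+1})$ rules whose body $B$ is a $k$-subset of the first half and whose head $i$ lies in the second. In any program made of such rules, $i\in T_P^\infty(B)$ exactly when $B\Rightarrow i$ is present. So the queries $(B,i)$ are shattered, and Theorem 5.1 gives $R_k^*M\log^2(R_k^*M)=\Omega(M^{k+1})$. This is the lower bound.

For the upper bound, write each body as $A\cup\{a\}$ with $a\notin A$, and group the rules by $A$ and by head. There are $O(M^k)$ groups. Lemma A.2 represents the program with $O(\log M)$ latent rules per group. ∎

Mejri's oracle spends one latent rule per Horn rule, hence $\Theta(M^{k+1})$ in the worst case. A factor of about $M$ can be saved, and unlimited time and precision cannot save more.

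**Theorem 7.2 (Rule extraction).** For every operator, quiet or not, and every $\varepsilon$-window, there is a monotone Boolean circuit $\mathcal C$ of size $\mathrm{poly}(M,R,1/\varepsilon)$ such that

$$\mathrm{Out}_T(F)\subseteq\mathcal C(F)\subseteq\mathrm{Out}_{T'}(F)\qquad\text{for all }F.$$

*Proof.* Use the rounded run with

$$\hat a_j^n=\eta\big\lfloor\sigma(z_j(\hat s^n))/\eta\big\rfloor,\qquad\hat q_i^n=\eta\Big\lfloor\eta^{-1}\sum_jc_{j,i}\hat a_j^n\Big\rfloor,\qquad x_i^{n+1}-x_i^n=e^{6\delta}h\,r(\hat q_i^n-\theta_i).$$

Here $0\le q_i(\hat s^n)-\hat q_i^n\le(5R+1)\eta\le\delta$, so (2) holds. Compute $x_i^n$ for all atoms, and let $\hat s_i^n$ be the maximum of $\mathbf 1[i\in F]$ and $\psi(\lambda_ie^{\delta\ell_i^n})$.

Each of $\ell_i^n$, $\hat s_i^n$, $\hat a_j^n$ and $\hat q_i^n$ takes polynomially many values, all known in advance. Encode each by the bits "quantity $\ge$ value". Any nondecreasing function of such a quantity is a constant plus a nonnegative combination of its bits. Hence every bit is a threshold function, with nonnegative weights, of input bits and earlier bits.

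Every monotone weighted threshold function of $n$ variables has a monotone circuit of size $n^{O(1)}$ (Beimel and Weinreb, 2006). Substitute these circuits, output the bits $\hat s_i^N>1/2$, and apply Corollary 4.5. ∎

Reading gates as auxiliary atoms turns $\mathcal C$ into a Horn program with bodies of size at most two, with constant-one gates as facts. Lemma A.2 gives the reverse translation. When both may use auxiliary atoms, Horn programs and operators with doubling windows are therefore polynomially equivalent.

Monotone circuit lower bounds now apply regardless of running time. For example, perfect matching in subgraphs of $K_{n,n}$ needs monotone circuits of size $2^{n^{1/3-o(1)}}$ (Cavalar et al., 2025). An operator that decides it on a doubling window must have $M+R\ge2^{n^{1/3-o(1)}}$.

## 8 LIMITATIONS AND CONCLUSION

**What is not proved.** Corollary 5.2 bounds sample size and says nothing about whether gradient descent finds a stable fit. A $\log^2$ gap remains in Theorem 5.1. The amplitude $5$ is fixed, as in the original operator, and the proof uses it through $\Lambda$. We do not treat windows of positive length shorter than $\min\{T,30R\}$.

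**Conclusion.** Read at one instant, four latent rules can store exponentially many labels. If the answers must survive a doubling of the iteration count, $R$ latent rules store only $\tilde O(RM)$ labels and compute only what a small Horn program computes. Checking the training answers at two times therefore gives a generalization guarantee that requires no control of the weights.

# Supplementary Material

## A EXPLICIT CONSTRUCTIONS

An *ideal operator* may have zero weights, zero amplitudes, *frozen* atoms with $\theta_i=+\infty$, and *hard* rules that use $\mathbf 1[z_j>0]$ in place of $\sigma(z_j)$. Unspecified weights and amplitudes are zero.

**Lemma A.1 (Realization).** Run an ideal operator on a collection of fact sets up to time $T'$. Suppose no hard rule meets $z_j=0$ before time $T'$, and no coordinate equals $1/2$ at a readout time. Then an operator satisfying Definition 3.1, with the same $M$ and $R$, gives the same answers on these fact sets at these times.

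*Proof.* Replace each hard rule by $\sigma(\tau z_j)$. By induction on time, the finitely many states converge to the ideal ones as $\tau\to\infty$. Fix a large $\tau$. The states are now continuous in the weights, the amplitudes, and $\theta_i\in(-\infty,+\infty]$. So zero entries can be made positive and infinite thresholds finite. ∎

A *bundle* $(A,S,i)$, with $A\cap S=\emptyset$, is the set of rules $A\cup\{a\}\Rightarrow i$ for $a\in S$. Its *test* is

$$z(s)=M\sum_{a\in A}s_a+\sum_{a\in S}s_a-M|A|-\tfrac12.$$

On a Boolean state, $|z|\ge1/2$, and $z>0$ exactly when some body in the bundle is satisfied. The weights sum to at most $M^2$.

**Lemma A.2 (Bundles).** A union of $n$ bundles is represented on $[M,2M]$ by $gn$ latent rules, where $g=\lceil\ln(3M)\rceil$.

*Proof.* For each bundle, take $g$ hard copies of its test, each with amplitude $4$ on its head. Set every $\theta_i=2g$. We show by induction that, for $t\le2M$,

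$$\big\|s^{(t)}-\mathbf 1_{T_P^t(F)}\big\|_\infty\le\frac1{4M^2}.$$

Under this bound, each test is within $1/4$ of its value on the Boolean state, so it has the correct sign. If a test with head $i$ is positive, then

$$1-s_i^{(t+1)}\le1-p(2g)\le2e^{-2g}\le\frac1{4M^2}.$$

Atoms already derived can only increase. An atom outside $T_P^{t+1}(F)$ has never had a positive test, so its value is at most $2Mp(-2g)\le2Me^{-12g}\le1/(4M^2)$.

The closure is reached within $M$ steps. Apply Lemma A.1. ∎

*Proof of the lower bound in Theorem 5.1.* Let $n=\lfloor M/4\rfloor$. Use $2n$ address atoms, one goal atom $o$, and at least $M/2-1$ data atoms. Since $\binom{2n}n\ge2^n\ge R$, there are distinct $n$-sets $A_1,\dots,A_R$ of address atoms. Consider the queries $(A_j\cup\{a\},o)$, where $a$ is a data atom.

Given a labeling, let $S_j$ be the set of data atoms labeled $1$ with $A_j$. Let rule $j$ be the hard test of $(A_j,S_j,o)$ with amplitude $4$. Set $\theta_o=2$ and freeze all other atoms.

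On a query labeled $1$, we get $s_o^{(1)}=p(2)>1/2$. On a query labeled $0$, and on the empty set, we get $s_o^{(2)}\le2p(-2)<1/2$. Lemma A.1 realizes the labeling on $[1,2]$ with a quiet operator. ∎

## B PROOF OF COROLLARY 5.2

*Proof.* We use double sampling (Blumer et al., 1989). Let $\gamma m\ge8$. Suppose some operator satisfying the hypotheses has false-negative probability above $\gamma$ at time $2T$. With probability at least $1/2$, an independent second sample of size $m$ contains at least $\gamma m/2$ of its false negatives.

On $[T,2T]$, these examples are settled with answer $0$, and all positive examples of the first sample are settled with answer $1$. Take the list $\mathcal L$ of Theorem 5.1 for the $2m$ queries, with $\varepsilon=1/2$. Some member of $\mathcal L$ labels at least $\gamma m/2$ positive examples $0$, and all the positive examples it labels $0$ lie in the second sample.

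Swap corresponding examples of the two samples independently at random. The list does not change, and a fixed labeling has this property with probability at most $2^{-\gamma m/2}$. So the original event has probability at most $2\max|\mathcal L|\,2^{-\gamma m/2}$.

False positives are handled in the same way with the window $[2T,4T]$. Choosing $\gamma$ to make each bound at most $\zeta/2$ proves the corollary. ∎

## C PROOF OF THEOREM 6.1

*Proof.* **Step 1: encoding the input.** Put $\xi(F)=\sum_{i\in F}3\cdot2^i$ and $K=\xi([n])+2$. Define

$$z_1=K(|F|-k)-\xi(F),\qquad z_2=K(|F|-k)+\xi(F),\qquad a=\sigma(z_1),\qquad a'=\sigma(z_2).$$

Both $z_1$ and $z_2$ are affine in $\mathbf 1_F$ with positive weights. If $|F|>k$, then $a,a'>3/4$. If $|F|<k$, then $a,a'<1/4$. If $|F|=k$, then $a'=1-a$, and the values of $a$ for distinct $k$-sets differ by a factor of at least $(1+e^3)/2>10$.

**Step 2: storing the labels.** We choose $\alpha>2$ so that the fractional part $\{\alpha a(F)\}$ lies in $(0,1/2)$ for $F\in\mathcal F$, and in $(1/2,1)$ for every other $k$-set. To do so, treat the $k$-sets in increasing order of $a(F)$. Each condition leaves an open interval of length $1/(2a(F))$. That interval spans at least five periods of the next condition, so the intervals can be nested.

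Within the last interval, also arrange that $\alpha a(F)\notin\mathbb Z$ for all $F\subseteq[n]$. Put

$$G(F)=\lfloor\alpha a\rfloor+\alpha a'-\alpha+\tfrac12.$$

On $k$-sets, $G=\frac12-\{\alpha a\}$. On larger sets, $G>(\alpha-1)/2$. On smaller sets, $G<(1-\alpha)/2$. So $G$ never vanishes, and it is positive exactly on the sets to be accepted.

**Step 3: two clocks.** Let $\Omega>\alpha$ be a large integer and $\gamma=\alpha/\Omega$. Starting from $U_0=V_0=0$, define

$$U_{t+1}=U_t+e^{\gamma a},\qquad V_{t+1}=V_t+e^{\gamma a'}\,2^{\mathbf 1[U_t>\Omega]}.$$

As $\Omega\to\infty$, we have $\Omega e^{-\gamma a}=\Omega-\alpha a+o(1)$. So for large $\Omega$, the clock $U_t$ never equals $\Omega$, and it first exceeds $\Omega$ at time $\Omega-\lfloor\alpha a\rfloor$. Therefore

$$V_\Omega=e^{\gamma a'}\big(\Omega+\lfloor\alpha a\rfloor\big)=\Omega+\alpha-\tfrac12+G(F)+o(1).$$

Fix one $\Omega$ large enough for all $k$, $\mathcal F$ and $F$. Choose $\Omega'$ near $\Omega+\alpha-\frac12$, different from all the values $V_t$ with $t\le\Omega$, such that $V_\Omega>\Omega'$ exactly when $G(F)>0$.

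**Step 4: the operator.** Freeze the input atoms. Set $\theta_U=\theta_V=\vartheta$ and $\mu=e^{-6\vartheta}$. Use four rules.

| Rule | Type | Argument | Head | Amplitude |
|---|---|---|---|---|
| 1 | sigmoid | $z_1$ | $U$ | $\gamma/6$ |
| 2 | sigmoid | $z_2$ | $V$ | $\gamma/6$ |
| 3 | hard | $s_U-\mu\Omega$ | $V$ | $(\ln2)/6$ |
| 4 | hard | $s_V-\mu\Omega'$ | $o$ | $1$ |

As $\vartheta\to\infty$, we have $p(u-\vartheta)/\mu\to e^{6u}$. Since there are no ties, induction gives $(s_U^{(t)},s_V^{(t)})/\mu\to(U_t,V_t)$ for $t\le\Omega$. Fix $\vartheta$ large. Rule 4 then fires at some time $t\le\Omega$ exactly when $G(F)>0$.

Put $T=\Omega+1$. If rule 4 does not fire, then $y_o^{(T)}=T\,r(-\theta_o)$. If it does, then $y_o^{(T)}\ge(T-1)r(-\theta_o)+r(1-\theta_o)$. Take $\theta_o$ slightly above the solution of $T\,r(-\theta_o)=\ln2$. The first value is then below $\ln2$ and the second is above it, so $o$ is output exactly when $G(F)>0$.

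The empty set is rejected because $k\ge1$, and $s_U,s_V<1/2$ up to time $T$ for large $\vartheta$. So the operator is quiet at $T$. Lemma A.1 completes the proof. ∎
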